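\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem*}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Multi-window Gabor Phase Retrieval\\ with an Unknown Primary Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small phase retrievable multi-window Gabor frames can be built by letting a primary window interfere with its own time-frequency shifts. We ask whether the primary window has to be known, and show that it does not. In prime dimension $M$, there are $O(M\log M)$ such phaseless measurements that determine a generic unknown window together with \emph{every} nonzero signal. If half-step shifts are allowed, $O(M)$ explicit measurements determine every pair of a nonzero signal and a nonzero window. In arbitrary dimension, $O(M\log^{5/2}M)$ measurements with a generic unknown window determine every signal up to a scalar. Earlier near-linear bounds for blind recovery apply to generic signals. Our main tool is a sharp uncertainty principle: in prime dimension, the spreading function of a nonzero matrix of rank at most $r$ cannot vanish on $r$ parallel lines in each of two directions.
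\end{abstract}

\section{Introduction}\label{sec: intro}

In phase retrieval, a signal has to be found from the magnitudes of its frame coefficients. In ptychography, the frame consists of time-frequency shifts of a window that models the illuminating beam. The beam is rarely known precisely, so it is commonly estimated together with the specimen \cite{thibault}. This is called \emph{blind} phase retrieval.

We work in $\C^M$, with coordinates indexed by $\Z_M$ and $\zeta=e^{2\pi i/M}$. Let $T_kx(m)=x(m-k)$, $M_\ell x(m)=\zeta^{\ell m}x(m)$, and $\pi(k,\ell)=M_\ell T_k$. A family of windows $G$ and a set $\Lambda\subset\Z_M^2$ generate the multi-window Gabor system $(G,\Lambda)=\{\pi(\lambda)w\}_{\lambda\in\Lambda,\,w\in G}$.

Building on the polarization method \cite{abfm,bcm,ps}, Salanevich \cite{sal} obtains phase retrievable systems of this kind with $O(M\log M)$ vectors. The windows are a known \emph{primary} window $g$ and the \emph{auxiliary} windows $g+e^{2\pi it/3}\pi(\mu)g$, where $\mu$ runs over a small pseudorandom set. To form such a window, one superposes the beam with a displaced copy of itself, which requires no knowledge of the beam. The formula that turns the measurements into relative phases \cite[Lemma~II.1]{sal} does not require it either. This suggests the following question.
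\begin{center}
\emph{Can a small frame of this form determine every signal\\ when the primary window is unknown?}
\end{center}

\begin{definition}
A \emph{scheme} $(\mathcal H,\Lambda)$ consists of a finite set $\mathcal H$ of $M\times M$ matrices and a set $\Lambda\subset\Z_M^2$. The \emph{measurements} of a pair $(x,g)$ are the $|\Lambda|(1+3|\mathcal H|)$ numbers
$$|\langle x,\pi(\lambda)g\rangle|^2,\qquad |\langle x,\pi(\lambda)(g+e^{2\pi it/3}Hg)\rangle|^2,$$
where $\lambda\in\Lambda$, $H\in\mathcal H$, and $t\in\{0,1,2\}$. A pair $(x,g)$ of nonzero vectors is \emph{identifiable} if every pair $(y,h)$ with the same measurements satisfies $yh^*=\theta xg^*$ for some $|\theta|=1$.
\end{definition}

The last relation says that $y=ax$ and $h=bg$ with $|ab|=1$, an ambiguity that no scheme can remove. The windows of \cite{sal} correspond to $\mathcal H=\pi(S)$ with $S\subset\Z_M^2$.

For a single unknown window of length $W$, Bendory, Edidin, and Eldar \cite{bee} recover a generic pair $(x,g)$ from about $10(M+W)$ phaseless measurements. In the periodic model, Bendory, Cheng, and Edidin \cite{bce} need fewer than $4M+2W$. Both results hold up to a group of trivial ambiguities and leave out an exceptional set of signals. Fannjiang and Chen \cite{fc} prove uniqueness for a random window, under conditions on the support of the signal and with prior information on the phases of the window. We are not aware of an earlier result on blind Gabor phase retrieval that covers all signals with a near-linear number of measurements.

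The sampling sets $T\times\Z_M$ with small $T$ used in \cite{sal} cannot give such a result. Suppose that $\Lambda\cup(\Lambda+S)\subset T'\times\Z_M$ and $k\notin T'-T'$. Given any $g$, let $h=g/2$ on $k-T'$ and $h=g$ elsewhere. Then $(\delta_0+\delta_k,g)$ and $(\delta_0+2\delta_k,h)$ have the same frame coefficients, including their phases.

\subsection{Main contribution}

We show that, after a change of the sampling set, the answer is positive. In prime dimension, the number of measurements has the same order as in \cite{sal}.

\begin{maintheorem*}
\leavevmode
\begin{enumerate}
\item[(i)] For every prime $M\ge5$, there is a scheme $(\pi(S),\Lambda)$ with at most $8M(1+36\beta(M,7/2))=O(M\log M)$ measurements such that, for generic $g$, the pair $(x,g)$ is identifiable for every $x\ne0$. Here $\beta$ is given by \eqref{eq: beta}.
\item[(ii)] For every prime $M\ge5$, there is an explicit scheme with $16$ half-step shifts and at most $392M$ measurements for which every pair of nonzero vectors is identifiable.
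\item[(iii)] For every $M\geq 2$, there is an explicit scheme $(\pi(S),\Lambda)$ with $O(M\log^{5/2}M)$ measurements such that, for generic $g$ and every $x\ne0$, each pair $(y,h)$ with the same measurements as $(x,g)$ has $y=ax$ for some $a\neq0$.
\end{enumerate}
\end{maintheorem*}

The competing pair $(y,h)$ is always arbitrary. The order in (ii) is optimal, since rank-one matrices modulo a phase form a real manifold of dimension $4M-3$. Some condition on $g$ is necessary in (i) and (iii), see Remark~\ref{rem: delta}.

In \cite{sal}, it is enough to find the phases of any $M$ frame coefficients, because a known full spark frame can then be inverted. With an unknown window this last step becomes bilinear. We solve it with an uncertainty principle for low-rank matrices (Theorem~\ref{thm: uncertainty}).

This principle also improves what is known about sampling the ambiguity function $\lambda\mapsto\langle x,\pi(\lambda)x\rangle$. Bartusel \cite[Corollary~3.1]{bart} shows that its values on the cross
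\begin{equation}\label{eq: cross}
(\{-m,\dots,m\}\times\Z_M)\cup(\Z_M\times\{-m,\dots,m\})
\end{equation}
determine every $x$ up to a phase if $m>(M-1)/3$, or if $M$ is prime and $m>(M-1)/4$. We obtain the same conclusion for $m\ge\sqrt{2M}$ in general and for $m=1$ in prime dimension.

\subsection{Notation and definitions}

We use the following conventions.
\begin{itemize}
\item $\delta_k$ is a standard basis vector, and $V_gx(\lambda)=\langle x,\pi(\lambda)g\rangle$.
\item The \emph{spreading function} of a matrix $Q$ is $\eta_Q(\lambda)=\tr(Q\pi(\lambda)^{-1})$. It determines $Q$, and $\eta_{xg^*}=V_gx$.
\item A property holds for \emph{generic} $g$ if it holds outside a proper algebraic subset of $\C^M$. In the proofs, dimensions of algebraic sets are complex, and we use the coordinates of $g^*$ as variables.
\end{itemize}
Recall that $\pi(\lambda)\pi(\mu)$ is a unimodular multiple of $\pi(\lambda+\mu)$, and that $\pi(\lambda)^M=I$ for odd $M$. For generic $g$, any $M$ of the vectors $\pi(\lambda)g$ are linearly independent \cite{lpw,mal}. Thus,
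\begin{equation}\label{eq: spark}
V_gx\text{ has at most }M-1\text{ zeros for every }x\ne0.
\end{equation}

\begin{definition}
The \emph{relative Fourier bias} of a nonempty set $P\subset\Z_M$ is $b(P)=\max_{m\ne0}|P|^{-1}|\sum_{p\in P}\zeta^{mp}|$. As in \cite{sal}, for $C>3$ we put
\begin{equation}\label{eq: beta}
\beta(M,C)=\min\left\{|P|\colon b(P)\le\tfrac{C-3}{C-1}\right\}.
\end{equation}
\end{definition}
Random sets show that $\beta(M,C)=O(\log M)$ for fixed $C$, see \cite{bcm,sal}.

\begin{definition}
A set $\Omega\subset\Z_M^2$ is \emph{determining} if $\eta_Q|_\Omega\ne0$ for every nonzero $Q$ of rank at most two. For prime $M$, an \emph{$r$-strip} with direction $\nu\in\Z_M^2\setminus\{0\}$ is a union of $r$ distinct cosets of the line $\Z_M\nu$.
\end{definition}

Section~\ref{sec: uncertainty} contains the uncertainty principle. Parts (i) and (ii) of the Main Theorem are proved in Section~\ref{sec: prime}, and part (iii) in Section~\ref{sec: general}. Section~\ref{sec: discussion} lists what remains open.

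\section{Spreading functions of low-rank matrices}\label{sec: uncertainty}

In this section, $M$ is an odd prime. Polarization will give us $V_gx$ on several strips, with a separate unknown phase on each. Part (b) below is what lets us compare these phases.

\begin{theorem}\label{thm: uncertainty}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rank Q\le r$ and $\eta_Q$ vanishes on two non-parallel $r$-strips, then $Q=0$.
\item[(b)] Let $A$ and $B$ have rank at most one, and fix four pairwise non-parallel $2$-strips. Suppose that on each strip the restrictions of $\eta_A$ and $\eta_B$ are linearly dependent. Then $A$ and $B$ are linearly dependent.
\end{enumerate}
\end{theorem}

We reduce modulo a prime above $M$, as in proofs of Chebotar\"ev's theorem \cite{tao}. After a rescaling, translation and modulation become multiplication and differentiation of truncated polynomials. We can then use the outermost-diagonal argument from the theory of rank-metric codes \cite{roth,fs}.

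Extend the $M$-adic valuation from $\mathbb Q$ to $\C$. Let $\mathcal O$ be its valuation ring, $\mathfrak m$ the maximal ideal, and $\Bbbk=\mathcal O/\mathfrak m$, a field of characteristic $M$. We call a vector or matrix $Q$ \emph{integral} if its entries lie in $\mathcal O$, and write $\widetilde Q$ for its reduction modulo $\mathfrak m$. Every nonzero matrix has an integral multiple with nonzero reduction. By considering minors, one sees that reduction does not increase the dimension of the span of a family of integral vectors.

Fix $\rho$ with $\rho^2=\zeta-1$. Since $(\zeta-1)^M\equiv\zeta^M-1=0$ modulo $\mathfrak m$, we have $\rho\in\mathfrak m$. Put $Y_\lambda=(\pi(\lambda)-I)/\rho$.

\begin{lemma}\label{lem: basis}
In a suitable basis of $\C^M$, all $Y_\lambda$ are integral. Their reductions $N_\lambda$ are nilpotent, and $N_\nu N_\mu-N_\mu N_\nu$ is a nonzero multiple of $I$ whenever $\nu,\mu\in\Z_M^2$ are linearly independent.
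\end{lemma}
\begin{proof}
Each eigenvalue of $Y_\lambda$ has the form $(\zeta^j-1)/\rho\in\rho\mathcal O$. Hence all non-leading coefficients of the characteristic polynomial of $Y_\lambda$ lie in $\mathfrak m$.

Let $U=Y_{(1,0)}$ and $D=Y_{(0,1)}$. The vectors $e_m=U^m\delta_0$, $0\le m<M$, form a basis in which $U$ is a companion matrix, so $U$ is integral. From $M_1T_1=\zeta T_1M_1$ we get
$$DU-UD=(I+\rho U)(I+\rho D).$$
Since $De_0=0$ and $De_{m+1}=UDe_m+(I+\rho U)(e_m+\rho De_m)$, induction shows that $D$ is integral. Moreover, $\widetilde D\widetilde U-\widetilde U\widetilde D=I$. Expanding $\pi(k,\ell)=(I+\rho D)^\ell(I+\rho U)^k$, we find that $Y_{(k,\ell)}$ is integral and $N_{(k,\ell)}=k\widetilde U+\ell\widetilde D$. This gives the commutators. Nilpotency follows from the first paragraph.
\end{proof}

For the rest of the section, all matrices are written in this basis. This affects neither ranks nor traces.

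Let $K^\nu_m=\ker N_\nu^m$, with $K^\nu_m=\{0\}$ for $m\le0$. Take independent $\nu,\mu$, and write $N_\nu N_\mu-N_\mu N_\nu=\gamma I$. Choose $f_0\ne0$ in $\ker N_\nu$ and put $f_m=N_\mu^mf_0$. Then
\begin{equation}\label{eq: ladder}
N_\nu f_m=m\gamma f_{m-1},\qquad N_\mu f_m=f_{m+1},\qquad f_M=0.
\end{equation}
As $m\gamma\ne0$ for $0<m<M$, the vectors $f_0,\dots,f_{M-1}$ form a basis of $\Bbbk^M$, and
\begin{equation}\label{eq: flags}
K^\nu_m=\Span\{f_j\}_{j<m},\qquad K^\mu_m=\Span\{f_j\}_{j\ge M-m}.
\end{equation}
The \emph{$\nu$-level} of $v\ne0$ is the least $m$ with $v\in K_m^\nu$. By \eqref{eq: ladder}, $N_\mu$ raises every $\nu$-level smaller than $M$ by exactly one. Also, no proper nonzero subspace is invariant under both $N_\nu$ and $N_\mu$.

\begin{lemma}\label{lem: triangular}
Let $Q$ be integral with $\rank Q\le r$, and let $\eta_Q$ vanish on an $r$-strip with direction $\nu$. Then $\widetilde QK^\nu_m\subset K^\nu_{m-1}$ for all $m\le M$. If $r\ge2$ and $\rank\widetilde Q=1$, then $\widetilde QK^\nu_m\subset K^\nu_{m-2}$.
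\end{lemma}
\begin{proof}
We use the following consequence of the Vandermonde formula: for distinct $k_1,\dots,k_s\in\{0,\dots,M-1\}$,
\begin{equation}\label{eq: vandermonde}
\det\left(\tbinom{k_t}{i}\right)_{1\le t\le s,\ 0\le i<s}\not\equiv0\pmod M.
\end{equation}

Fix $\mu$ independent of $\nu$. The lines of the strip are $-k_t\mu+\Z_M\nu$ with distinct $k_1,\dots,k_r$. Hence $\tr(Q\pi(\mu)^{k_t}Y_\nu^j)=0$ for all $t$ and all $j\ge0$. We have $\pi(\mu)^k=\sum_i\binom ki\rho^iY_\mu^i$. By \eqref{eq: vandermonde}, for each $i<r$ some linear combination of the $\pi(\mu)^{k_t}$ equals $\rho^iY_\mu^i$ plus $\rho^r$ times an integral matrix. Dividing by $\rho^i$ and reducing gives
\begin{equation}\label{eq: traces}
\tr(\widetilde QN_\mu^iN_\nu^j)=0,\qquad 0\le i<r,\quad j\ge0.
\end{equation}

Assume $\widetilde Q\ne0$, and write $\widetilde Qf_n=\sum_mq_{m,n}f_m$. Let $d$ be the largest value of $m-n$ with $q_{m,n}\ne0$. The nonzero entries $q_{m,m-d}$ form the diagonal of a triangular submatrix, so there are at most $\rank\widetilde Q\le r$ of them. If $d\ge0$, then \eqref{eq: ladder} and \eqref{eq: traces} with $j=d+i$ give
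$$\sum_{m=d}^{M-1}\binom{m-d}{i}\frac{m!}{(m-d)!}\,q_{m,m-d}=0,\qquad 0\le i<r.$$
This contradicts \eqref{eq: vandermonde}, so $d\le-1$.

If $r\ge2$, we also have $\sum_mq_{m,m+1}=\tr(\widetilde QN_\mu)=0$. So $d=-1$ requires two nonzero entries on this diagonal, which is impossible when $\rank\widetilde Q=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: uncertainty}]
We begin with an observation on opposite flags.

\begin{claim}\label{claim: opposite}
Let $\nu,\mu$ be independent, and let $X,X'$ be nonzero matrices over $\Bbbk$ with $XK^\nu_m\subset K^\nu_{m-1}$ and $X'K^\mu_m\subset K^\mu_{m-1}$ for all $m\le M$. Then $X$ and $X'$ differ in range or in kernel.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim: opposite}]
By \eqref{eq: flags}, in the basis $(f_m)$ the matrix $X$ is strictly upper triangular and $X'$ is strictly lower triangular. Thus the index of the last nonzero row is smaller than that of the last nonzero column for $X$, and larger for $X'$. The first index depends only on the range, and the second only on the kernel.
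\end{proof}

(a) If $Q\ne0$, rescale it so that it is integral and $\widetilde Q\ne0$. Lemma~\ref{lem: triangular} then contradicts Claim~\ref{claim: opposite} with $X=X'=\widetilde Q$.

(b) Suppose that $A$ and $B$ are independent. Let $\nu_1,\dots,\nu_4$ be the directions of the strips, and abbreviate $N_j=N_{\nu_j}$ and $K^j_m=K^{\nu_j}_m$. For each $j$, there is an integral $Q_j\in\Span\{A,B\}$ with $\widetilde Q_j\ne0$ whose spreading function vanishes on the $j$-th strip.

The columns of all the $Q_j$ together span a space of dimension at most two, and so do their rows. The same is then true of the $\widetilde Q_j$. Hence any two of them that have rank two share both range and kernel. By Lemma~\ref{lem: triangular} and Claim~\ref{claim: opposite}, at most one $\widetilde Q_j$ has rank two, and no two are proportional. The $\widetilde Q_j$ span a space of dimension at most two. After renumbering and rescaling, we therefore have three rank-one matrices with
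$$\widetilde Q_1+\widetilde Q_2+\widetilde Q_3=0.$$
A sum of two rank-one matrices with different ranges and different kernels has rank two. So these three matrices have a common kernel or a common range.

In the first case, $\widetilde Q_j=v_j\phi$ for a row vector $\phi\ne0$ and nonzero columns with $v_1+v_2+v_3=0$. Let $n_j$ be the $\nu_j$-level of $v_j$. The second part of Lemma~\ref{lem: triangular} shows that $n_j\le M-2$ and that $\phi$ vanishes on
$$K=K^1_{n_1+1}+K^2_{n_2+1}+K^3_{n_3+1}.$$
The vector $N_2N_3v_1$ has $\nu_1$-level exactly $n_1+2$. On the other hand,
$$N_2N_3v_1=-N_2N_3v_2-N_2N_3v_3\in K^2_{n_2}+K^3_{n_3}\subset K.$$
Therefore $K^1_{n_1+2}\subset K$, and by symmetry $K^j_{n_j+2}\subset K$ for $j=1,2,3$. It follows that $K$ is invariant under $N_1$ and $N_2$. Thus $K=\Bbbk^M$ and $\phi=0$, a contradiction.

In the second case, we transpose. The matrices $N_j^\top$ are nilpotent with nonzero scalar commutators, and $\ker(N_j^\top)^m$ is the annihilator of $K^j_{M-m}$. Hence $\widetilde Q_j^\top$ lowers the flag of these kernels by two steps. The first case used only these properties, so it applies again.
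\end{proof}

\begin{remark}
Two non-parallel $r$-strips contain $r(2M-r)$ points. This is the dimension of the cone of matrices of rank at most $r$, so no smaller set has the property in (a); compare \cite{kk}. In particular, $4M-4$ values of $V_gx$ determine every $xg^*$, and this number is optimal. Random sampling in a unitary operator basis uses $O(rM\log^2M)$ coefficients \cite{gross}, although it also yields a convex recovery method.
\end{remark}

Applying (a) to $Q=xx^*-yy^*$ gives the following.

\begin{corollary}
For an odd prime $M$, every $x\in\C^M$ is determined up to a global phase by the values of $V_xx$ on any two non-parallel $2$-strips. In particular, $m=1$ suffices in \eqref{eq: cross}.
\end{corollary}

\section{Blind multi-window Gabor phase retrieval in prime dimension}\label{sec: prime}

The first two lemmas hold in every dimension. The first is the polarization step of \cite{abfm,sal}.

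\begin{lemma}\label{lem: polarization}
Suppose that $(x,g)$ and $(y,h)$ have the same measurements. Then, for all $\lambda\in\Lambda$ and $H\in\mathcal H$, the vector $(V_hy(\lambda),V_{Hh}y(\lambda))$ is a unimodular multiple of $(V_gx(\lambda),V_{Hg}x(\lambda))$.

In particular, if $\pi(\mu)\in\mathcal H$ and $V_gx$ is nonzero at $\lambda\in\Lambda$ and at $\lambda+\mu$, then $V_hy/V_gx$ takes the same unimodular value at these two points.
\end{lemma}
\begin{proof}
Let $a=V_gx(\lambda)$ and $a'=V_{Hg}x(\lambda)$. The three numbers
$$|a+e^{-2\pi it/3}a'|^2=|a|^2+|a'|^2+2\operatorname{Re}(e^{2\pi it/3}a\overline{a'})$$
determine $|a|^2+|a'|^2$ and $a\overline{a'}$. Together with $|a|^2$, they determine $(a,a')$ up to a phase.
\end{proof}

Zeros of $V_gx$ can cut some points of $\Lambda$ off from the rest, and the phases at these points are lost. The next lemma shows that a generic window tolerates many such losses. For $E\subset\Omega$, put
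$$\mathcal V(\Omega,E)=\{Q\colon\rank Q\le2,\ \eta_Q=0\text{ on }\Omega\setminus E\}.$$
We use the standard fact that an algebraic cone has dimension at most $e$ if $e$ homogeneous linear equations cut it down to $\{0\}$.

\begin{lemma}\label{lem: erasures}
If $\Omega$ is determining, then $\dim\mathcal V(\Omega,E)\le|E|$. If also $|E|\le M-2$, then a generic $g$ has the following property: whenever $x\ne0$, $\theta\ne0$, and $yh^*-\theta xg^*\in\mathcal V(\Omega,E)$, we have $y\in\C x$.
\end{lemma}
\begin{proof}
The equations $\eta_Q|_E=0$ cut $\mathcal V(\Omega,E)$ down to $\{0\}$, which proves the first statement. The row space of $Q$ has dimension at most two and does not change when $Q$ is rescaled. So the union of the row spaces of all nonzero $Q\in\mathcal V(\Omega,E)$ is a constructible set of dimension at most $(|E|-1)+2<M$. For generic $g$, it does not contain $g^*$.

If $y\notin\C x$, choose $w$ with $w^*y=0$ and $w^*x=1$. Then $w^*(yh^*-\theta xg^*)=-\theta g^*$, so $g^*$ does lie in this union.
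\end{proof}

Now let $M\ge5$ be prime. For $c\in\{0,1,2,3\}$, put $W_c=\pi(c,1)$ and
$$L_c=\{(c\ell+k,\ell)\colon k\in\{0,1\},\ \ell\in\Z_M\}.$$
These are pairwise non-parallel $2$-strips. Both schemes of this section use the set
$$\Lambda=L_0\cup L_1\cup L_2\cup L_3,\qquad|\Lambda|\le8M.$$

\subsection{Time-frequency shifts}

As in \cite{sal}, the shifts come from a pseudorandom set.

\begin{assumption}\label{ass: bias}
The nonempty set $P\subset\Z_M$ satisfies $b(P)\le1/5$.
\end{assumption}

\begin{theorem}\label{thm: integer}
Let $P$ satisfy Assumption~\ref{ass: bias}, and let
$$S=\{(cp+q,p)\colon 0\le c\le3,\ q\in\{0,\pm1\},\ p\in P\}.$$
Then, for generic $g$, the pair $(x,g)$ is identifiable with respect to $(\pi(S),\Lambda)$ for every $x\ne0$.
\end{theorem}
\begin{proof}
Let $g$ satisfy \eqref{eq: spark}. We will impose further generic conditions on $g$. They are indexed by subsets of finite sets, so we may impose all of them before $x$ is chosen.

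Let $x\ne0$, and let $(y,h)$ have the same measurements as $(x,g)$. Let $Z_c$ be the set of $\ell\in\Z_M$ such that $V_gx$ vanishes at both points of $L_c$ with second coordinate $\ell$. By \eqref{eq: spark}, $|Z_c|\le(M-1)/2$.

\begin{claim}\label{claim: giant}
There are unimodular numbers $\theta_c$ and sets $E_c\subset L_c$ such that $V_hy=\theta_cV_gx$ on $L_c\setminus E_c$, and
$$|E_c|\le\tfrac3{11}|Z_c|,\qquad\textstyle\sum_c|E_c|\le M-4.$$
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim: giant}]
Suppose that $X,X'\subset\Z_M$ satisfy $(X+P)\cap X'=\emptyset$. Expand $\langle\mathbf 1_X*\mathbf 1_P,\mathbf 1_{X'}\rangle=0$ in the Fourier basis, and apply the Cauchy--Schwarz inequality to the nonzero frequencies. This gives the expander mixing bound
\begin{equation}\label{eq: mixing}
|X||X'|\le\tfrac1{25}(M-|X|)(M-|X'|).
\end{equation}

Consider the graph on $\Z_M\setminus Z_c$ with edges $\{\ell,\ell+p\}$, $p\in P$. It has $n>M/2$ vertices. If no component had more than $2n/3$ vertices, we could divide the components into two groups with at least $n/3$ vertices each. The product of their sizes would be at least $2n^2/9>M^2/18$, contrary to \eqref{eq: mixing}. So some component $X'$ has more than $M/3$ vertices. Let $X$ be the union of the others. By \eqref{eq: mixing}, $25|X|\le3(|X|+|Z_c|)$, that is, $|X|\le\frac3{22}|Z_c|$.

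Let $E_c$ consist of the $2|X|$ points of $L_c$ with second coordinate in $X$. Any point of $L_c$ over $\ell+p$ differs from any point over $\ell$ by an element of $S$. Since $X'$ is connected and $|X'|\ge2$, Lemma~\ref{lem: polarization} shows that $V_hy/V_gx$ has a single value $\theta_c$ at all points over $X'$ where it is defined. At the zeros of $V_gx$ in $\Lambda$, the function $V_hy$ vanishes too.

Finally, $\sum_c|E_c|\le\frac6{11}(M-1)\le M-4$ for $M\ge11$. For $M\in\{5,7\}$, the bound on $|X|$ forces $E_c=\emptyset$.
\end{proof}

The large components of different strips need not be connected to each other, so phase propagation does not relate the numbers $\theta_c$. The rank constraint does.

\begin{claim}\label{claim: phases}
For generic $g$, two of the numbers $\theta_c$ coincide.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim: phases}]
Multiplying $y$ by a phase, we may assume $\theta_0=1$. Fix sets $E_c\subset L_c$ with $e=\sum_c|E_c|\le M-4$. For $\tau\in\C^4$ with distinct coordinates and $\tau_0=1$, let $\mathcal W_\tau$ be the cone of pairs $(A,B)$ of matrices of rank at most one such that
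$$\eta_B=\tau_c\eta_A\ \text{ on }L_c\setminus E_c,\qquad 0\le c\le3.$$
Suppose that such a pair also satisfies the $e$ omitted equations. By Theorem~\ref{thm: uncertainty}(b), $A$ and $B$ are dependent. If $A\ne0$, then $B=sA$, and $\eta_A$ vanishes on each strip with $\tau_c\ne s$. There are at least three such strips, which contradicts Theorem~\ref{thm: uncertainty}(a). So $A=0$, and then $B=0$ by the same theorem. Thus $\dim\mathcal W_\tau\le e$.

As $\tau$ varies, the pairs with $A\ne0$, taken up to a common scalar, form a constructible family of dimension at most $(e-1)+3$. The union of the row spaces of these matrices $A$ has dimension at most $e+3<M$, so it misses a generic $g^*$. If the $\theta_c$ were distinct, the pair $(xg^*,yh^*)$ would belong to this family.
\end{proof}

Choose $c\ne c'$ with $\theta_c=\theta_{c'}=\theta$ and $|Z_c|\ge|Z_{c'}|$. Put $\Omega=L_c\cup L_{c'}$ and $E=E_c\cup E_{c'}$. The set $\Omega$ is determining by Theorem~\ref{thm: uncertainty}(a), and
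$$Q=yh^*-\theta xg^*\in\mathcal V(\Omega,E),\qquad|E|\le|Z_c|\le M-2.$$
Lemma~\ref{lem: erasures} gives $y\in\C x$, so $Q=xv^*$ for some $v$. It remains to recover the window.

\begin{claim}\label{claim: window}
For generic $g$, we have $v=0$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim: window}]
We first show that the vectors $W_c^{-\ell}x$, $\ell\in Z_c$, are linearly independent. Write $x=\sum_mx_m$ with $W_cx_m=\zeta^mx_m$. The function
$$\ell\mapsto\langle x,W_c^\ell g\rangle=\sum_m\zeta^{-m\ell}\langle x_m,g\rangle$$
vanishes on $Z_c$, but not identically, by \eqref{eq: spark}. Chebotar\"ev's theorem \cite{tao} states that every square submatrix of $(\zeta^{m\ell})_{m,\ell\in\Z_M}$ is invertible. Hence more than $|Z_c|$ of the orthogonal vectors $x_m$ are nonzero. By the same theorem, the vectors $W_c^{-\ell}x=\sum_m\zeta^{-m\ell}x_m$, $\ell\in Z_c$, are independent.

Now regard $c$, $c'$, $E$, and $Z_c$ as fixed. Let $\mathcal X$ be the family of lines $\C u$ that are ranges of rank-one elements of $\mathcal V(\Omega,E)$ and for which the vectors $W_c^{-\ell}u$, $\ell\in Z_c$, are independent. By Lemma~\ref{lem: erasures}, $\mathcal X$ is empty or has dimension at most $|E|-1$. The windows that are orthogonal to all these vectors, for some $\C u\in\mathcal X$, form a constructible set of dimension at most
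$$(|E|-1)+(M-|Z_c|)<M.$$
A generic $g$ lies outside this set. If $v\ne0$, then $\C x\in\mathcal X$ and $g$ lies in it.
\end{proof}

Thus $yh^*=\theta xg^*$, as required.
\end{proof}

Since $|S|\le12|P|$, part (i) of the Main Theorem follows by taking $P$ to be a minimizer in \eqref{eq: beta} with $C=7/2$.

\begin{remark}\label{rem: delta}
No set $S$ with $2|S|<M-1$ works for all windows, even known ones. Choose $k\ne0$ such that neither $k$ nor $-k$ is the first coordinate of an element of $S$. For $g=\delta_0$, no measurement vector is nonzero at both $0$ and $k$. So the signals $\delta_0+\delta_k$ and $\delta_0-\delta_k$ cannot be distinguished.
\end{remark}

\subsection{Half-step shifts}

Shifts by half a grid step remove both this obstruction and the logarithmic factor. Let $R_c$ be the square root of $W_c$ that acts as $e^{\pi im/M}$ on the eigenspace of $\zeta^m$, $0\le m<M$. For example, $R_0$ is modulation by half a frequency bin. These operators oversample each line by a factor of two. This lets us replace the expander by a polynomial identity, a device familiar from Fourier phase retrieval \cite{jaming,bh}.

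\begin{theorem}\label{thm: half}
Let $\mathcal H=\{R_c,\,R_c^{-1},\,T_1R_c,\,T_{-1}R_c^{-1}\}_{c=0}^3$. Then every pair of nonzero vectors is identifiable with respect to $(\mathcal H,\Lambda)$.
\end{theorem}
\begin{proof}
Let $x,g\neq0$, and let $(y,h)$ have the same measurements as $(x,g)$. Fix $c$ and put $\xi=e^{-\pi i/M}$. By the spectral decomposition of $R_c$, for $k\in\{0,1\}$ there are polynomials $F_k,G_k$ of degree less than $M$ such that, for all $j\in\Z$,
$$\langle x,T_kR_c^jg\rangle=F_k(\xi^j),\qquad\langle y,T_kR_c^jh\rangle=G_k(\xi^j).$$
For $\lambda=(c\ell+k,\ell)$, the matrices $\pi(\lambda)$ and $\pi(\lambda)T_qR_c^{\pm1}$ are unimodular multiples of $T_kR_c^{2\ell}$ and $T_{k+q}R_c^{2\ell\pm1}$, respectively.

Let $0\le k\le k'\le1$. Apply Lemma~\ref{lem: polarization} with $H=T_{k'-k}R_c$ if $j$ is even, and with $H=T_{k-k'}R_c^{-1}$ if $j$ is odd. In both cases, $(G_k(\xi^j),G_{k'}(\xi^{j+1}))$ is a unimodular multiple of $(F_k(\xi^j),F_{k'}(\xi^{j+1}))$. Hence
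\begin{equation}\label{eq: identity}
G_k(z)F_{k'}(\xi z)=F_k(z)G_{k'}(\xi z)
\end{equation}
at all $2M$ points $z=\xi^j$. Both sides have degree at most $2M-2$, so \eqref{eq: identity} holds identically.

If $F_k=0$, then $G_k=0$. Otherwise, \eqref{eq: identity} with $k'=k$ shows that the rational function $G_k/F_k$ is invariant under a rotation of order $2M$. Its degree is less than $M$, so it is constant. If $F_0$ and $F_1$ are both nonzero, \eqref{eq: identity} with $(k,k')=(0,1)$ shows that the two constants agree. In all cases, $V_hy$ is a multiple of $V_gx$ on $L_c$.

Theorem~\ref{thm: uncertainty}(b) now gives $yh^*=\theta xg^*$ for some $\theta\in\C$. By Theorem~\ref{thm: uncertainty}(a), $V_gx$ is not identically zero on $\Lambda$, and so $|\theta|=1$.
\end{proof}

This scheme has $49$ windows and at most $8M$ sampling points, which proves part (ii) of the Main Theorem.

\section{Blind signal recovery in arbitrary dimension}\label{sec: general}

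Strips do not suffice in composite dimension. Let $M=ab$ with $a,b\ge3$, let $g=\mathbf 1_{a\Z_M}$, and let $x=\pi(2,2)g$. Then $V_gx(k,\ell)=0$ whenever $k\in\{0,1\}$ or $\ell\in\{0,1\}$. We use instead the hyperbolic cross
$$\Omega_0=\{(k,\ell)\colon0\le k,\ell<M,\ (k+1)(\ell+1)\le2M\}.$$
The next proof adapts the lower-set argument used in the multivariate Prony method \cite{sauer}.

\begin{lemma}\label{lem: hyperbolic}
Every translate of $\Omega_0$ is determining.
\end{lemma}
\begin{proof}
Multiplying $Q$ by a time-frequency shift translates the support of $\eta_Q$, so it is enough to consider $\Omega_0$. Let $\rank Q\le2$ and $\eta_Q|_{\Omega_0}=0$. The matrices $Q_\lambda=\pi(\lambda)^{-1}Q$, $\lambda\in\Z_{\ge0}^2$, span a space of dimension at most $2M$.

Order $\Z_{\ge0}^2$ by total degree and then lexicographically. Call $\lambda$ \emph{free} if $Q_\lambda$ is not in the span of the earlier matrices. There are at most $2M$ free points. If $\lambda$ is not free, multiplication on the left by $\pi(\mu)^{-1}$ shows that $\lambda+\mu$ is not free for any $\mu\in\Z_{\ge0}^2$. So if $(k,\ell)$ is free, all $(k+1)(\ell+1)$ points below it coordinatewise are free. As $(M,0)$ and $(0,M)$ are not free, all free points lie in $\Omega_0$. Every $Q_\lambda$ is thus a combination of matrices with trace zero. Hence $\eta_Q=0$ and $Q=0$.
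\end{proof}

In particular, the cross \eqref{eq: cross} is determining for $m\ge\sqrt{2M}$, as stated in Section~\ref{sec: intro}.

To propagate phases, we cover $\Omega_0$ by Boolean cubes. We need the following standard consequence of Harper's vertex isoperimetric theorem \cite{harper}. There is an absolute constant $\kappa\ge1$ such that every $X\subset\{0,1\}^n$ with $|X|\le2^{n-1}$ has at least $|X|/(\kappa\sqrt n)$ neighbors outside $X$.

Choose $n$ with $2M\le2^n<4M$, and define disjoint subsets of $\Z^2$ by $B_0=\{0\}\times[0,2^n)$ and
$$B_j=[2^{j-1},2^j)\times[0,2^{n+1-j}),\qquad1\le j<n.$$
Their union $B$ contains $\Omega_0$. Put $w=\lceil\sqrt{8M}\rceil$ and $q=\lceil24\kappa\sqrt n\rceil$, and let $\alpha_i=(iw,iw)$. Reducing modulo $M$, we set
$$\Lambda=\bigcup_{0\le i<q}(\alpha_i+B),\qquad S=\{(2^j,0),(0,2^j)\}_{0\le j<n}.$$

\begin{theorem}\label{thm: general}
Suppose that $qw\le M$. For generic $g$ and every $x\ne0$, if $(y,h)$ has the same measurements as $(x,g)$ with respect to $(\pi(S),\Lambda)$, then $y$ is a nonzero multiple of $x$.
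\end{theorem}
\begin{proof}
Each $(k,\ell)\in B$ satisfies $k<2M$, $\ell<4M$, and $k\ell<8M$, so $\min\{k,\ell\}<w$. If $k<w$, the first coordinate of $\alpha_i+(k,\ell)$ modulo $M$ determines $i$ and $k$, and the second leaves at most four choices of $\ell$. Similarly, there are at most two preimages with $\ell<w$. Thus the map $(i,\lambda)\mapsto\alpha_i+\lambda\in\Z_M^2$ is at most six-to-one. By \eqref{eq: spark}, for some $i$ the set
$$Z=\{\lambda\in B\colon V_gx(\alpha_i+\lambda)=0\}$$
has at most $6M/q\le M/(4\kappa\sqrt n)$ elements.

Join two points of $B$ if they differ by $(2^j,0)$ or $(0,2^j)$ for some $0\le j<n$. Binary expansion identifies each $B_j$ with $\{0,1\}^n$, and all edges of this cube are edges of our graph. Moreover, $B_j$ and $B_{j+1}$ are joined by a matching with at least $2^{n-1}$ edges. It is given by the shift $(2^{j-1},0)$ if $j\ge1$, and by $(1,0)$ if $j=0$.

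Let $s_j=\kappa\sqrt n\,|Z\cap B_j|$, so that $\sum_js_j\le M/4\le2^{n-3}$. Delete $Z$ from the cube $B_j$, and call a remaining component \emph{small} if it has at most $2^{n-1}$ points. By the isoperimetric inequality, a union of components with at most $2^{n-1}$ points has at most $s_j$ points. Since $2s_j\le2^{n-1}$, we can add the small components one at a time and conclude that their union $E_j$ has at most $s_j$ points. The rest of $B_j\setminus Z$ is one large component.

Put $E=\bigcup_jE_j$. As $|E|+|Z|\le M/2<2^{n-1}$, each matching has an edge that avoids $E\cup Z$. So all large components are connected to each other. By Lemma~\ref{lem: polarization}, there is a unimodular $\theta$ such that $V_hy=\theta V_gx$ on $\alpha_i+(B\setminus E)$. The spreading function of $yh^*-\theta xg^*$ therefore vanishes at all but at most $M/4\le M-2$ points of $\alpha_i+\Omega_0$.

There are finitely many choices of $i$ and of these points. For generic $g$, Lemmas~\ref{lem: hyperbolic} and~\ref{lem: erasures} thus give $y\in\C x$. Finally, $y\ne0$ because $V_gx$ is not identically zero on $\Lambda$.
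\end{proof}

The number of measurements is at most $qn2^n(1+6n)=O(M\log^{5/2}M)$. The condition $qw\le M$ fails for only finitely many $M$. For those we take $\Lambda=S=\Z_M^2$ and apply Lemma~\ref{lem: polarization} directly. This proves part (iii) of the Main Theorem.

\section{Discussion}\label{sec: discussion}

We have shown that the auxiliary windows of the polarization method carry enough information to replace knowledge of the primary window. In prime dimension, they determine the window along with the signal, and with half-step shifts there are no exceptional pairs.

Several questions remain. In composite dimension, we have proved uniqueness of the signal only. Claim~\ref{claim: window} relies on Chebotar\"ev's theorem, and we do not know whether the scheme of Section~\ref{sec: general} also determines a generic window for every signal. We also do not know whether the logarithmic factor in Theorem~\ref{thm: integer} can be removed without half-step shifts, and we have not optimized the constant $392$. Finally, our results concern uniqueness from exact data. Reduction modulo a prime gives no useful control of condition numbers, so stability under noise will require other methods.

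\end{document}
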